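\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\def\bR{{\mathbf{R}}}
\def\bE{{\mathbf{E}}}
\def\cE{{\cal E}}
\def\cF{{\cal F}}
\def\cS{{\cal S}}
\def\Opt{{\rm Opt}}
\def\Risk{{\rm Risk}}
\def\Det{{\rm Det}}
\def\Prob{{\rm Prob}}
\def\qed{\hfill$\Box$}
\newcommand{\br}[1]{[\![#1]\!]}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Minimax Recovery, up to an Absolute Constant, of Linear Forms on Nonconvex Monotone Sets of Nonnegative Gaussian Means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine, within an absolute constant factor, the minimax risk of recovering a linear form of a signal observed directly in white Gaussian noise, when the signal lies in an {\sl arbitrary} monotone (down-closed) subset of the nonnegative orthant. The set need not be convex, symmetric, or a union of few convex sets. For every confidence level $1-\epsilon\geq3/4$, the risk is of the order of the largest mean value of the form over priors whose likelihood ratio against pure noise has second moment at most $1/\epsilon$. The constant depends on neither the dimension, the set, the form, nor $\epsilon$. In particular, on such sets estimation is no harder than detection. For monotone finite unions of convex sets, the risk is given, up to the same constant, by finite-dimensional convex programs. The estimate attaining the bound comes from a minimax theorem, and we do not claim that it is efficiently computable.
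\end{abstract}

\section{Introduction}
In its basic form, our problem is the following. We observe
\begin{equation}\label{eq:obs}
\omega=x+\xi,\qquad \xi\sim{\cal N}(0,I_n),
\end{equation}
and want to recover a linear form $g^Tx$. The signal $x$ belongs to a given nonempty set $X\subset\bR^n_+$ which is {\sl monotone}: $0\leq y\leq x\in X$ implies $y\in X$. Nothing else is assumed about $X$ or $g$.\footnote{Observations $\omega_t=Ax+\sigma\xi_t$, $t\leq K$, with a nonsingular {\sl diagonal} $A$ reduce to (\ref{eq:obs}) by averaging and rescaling the coordinates.} Examples include
\begin{itemize}
\item nonnegative vectors supported on a member of an arbitrary family of index sets, such as sets of given cardinality, paths, matchings, submatrices, or connected regions of an image;
\item nonnegative parts of $\ell_p$ and Besov bodies, including those with $p<1$;
\item unions, intersections and sums of monotone sets.
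\end{itemize}

For convex $X$ the problem is well understood, also for indirect observations. The minimax risk is, within a small constant factor, that of the hardest pair of signals, and is nearly attained by an affine estimate \cite{IKh,DL,Don,JN09}. Cai and Low \cite{CL} passed to unions of $I$ convex sets, and Juditsky and Nemirovski \cite{JN18} extended their results to all good observation schemes and to $N$-convex functions. These works also compare the risk with a two-point lower bound, at the cost of a factor growing with $I$, which is $\sqrt{\ln I}$ in \cite{CL}. In the examples above $I$ is typically exponentially large, and the gap between the bounds can be a power of the dimension. Sharp rates are known for particular nonconvex sets: for sparse vectors and $\ell_p$ balls when $g=[1;...;1]$ \cite{CL,CCT}, and for sparse vectors with general $g$ \cite{XH}. In each case, a prior designed for the set is matched with an estimate designed for the set.

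The lower bounds in those examples come from the second moment method, see \cite{IS}: if $x$ is drawn from a prior such that the law of $\omega$ is close in the $\chi^2$ sense to pure noise, then $g^Tx$ cannot be told from zero. We prove that {\sl on every monotone subset of $\bR^n_+$, and at every confidence level $1-\epsilon\geq3/4$, the best bound of this kind equals the minimax risk up to an absolute constant.} Thus the description of the risk by a convex optimization problem survives the loss of convexity of $X$, provided one optimizes over priors instead of signals.

For {\sl detection}, where the null hypothesis is $x=0$, a general comparison between the difficulty of testing and the smallest second moment is given in \cite{blocks}; combinatorial detection problems are studied in \cite{ABDL}. Estimation requires more. An estimate must separate two composite hypotheses, both of which may contain a strong signal at an unknown location, and this signal may conceal the weak one which tells the hypotheses apart. Our main technical result, Lemma \ref{lem:dec}, deals with this. It converts a rule which switches off entries of the signal as the data reveal them into a genuine prior, independent of the noise.

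The result has limits. The proof uses nonnegativity of the signals, and says nothing about sets of signed signals, non-diagonal sensing matrices, or non-Gaussian schemes. The constant is large. Finally, it is the risk, not the estimate, that we obtain from an explicit convex program.

Section \ref{sec:prel} introduces the optimization problem over priors. Section \ref{sec:main} contains the main result and the estimate. Section \ref{sec:comp} treats unions of convex sets and symmetric families of supports. Proofs not given in the text are in the Appendix.

\section{Preliminaries: priors and their energy}\label{sec:prel}
\subsection{Definitions}
A {\sl prior} is a random vector $x$ taking finitely many values in $X$. Its {\sl energy} is
$$
\cE(x)=\ln\bE\exp\{x^Tx'\},
$$
where $x'$ is an independent copy of $x$. Let $e(z)$ be the function $\omega\mapsto\exp\{z^T\omega-\|z\|_2^2/2\}$, viewed as an element of the Hilbert space $L_2({\cal N}(0,I_n))$. Then
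\begin{equation}\label{eq:kernel}
\langle e(z),e(z')\rangle=\exp\{z^Tz'\}.
\end{equation}
Hence $\exp\{\cE(x)\}=\|\bE e(x)\|^2$ is the second moment, under pure noise, of the likelihood ratio of $x+\xi$. It is a convex function of the distribution of $x$. For $s>0$ we set
\begin{equation}\label{eq:opt}
\Opt(s)=\sup\left\{|\bE g^Tx|:\ x\hbox{ is a prior},\ \cE(x)\leq s\right\}.
\end{equation}

\subsection{Elementary properties}
Items A and B below follow from Jensen's inequality, and C and D from the definition.
\begin{itemize}
\item[{\bf A.}] $\cE(tx)\leq t^2\cE(x)$ for $0\leq t\leq1$. Hence $\Opt(s')\leq\sqrt{s'/s}\,\Opt(s)$ for $s'\geq s$.
\item[{\bf B.}] Replacing $x$ by a conditional expectation of $x$ does not increase $\cE$. In particular, $\|\bE x\|_2^2\leq\cE(x)$, so $\Opt(s)$ is finite. For convex $X$, $\Opt(s)=\sup\{|g^Tx|:x\in X,\|x\|_2^2\leq s\}$ is the usual modulus of continuity at the origin.
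\item[{\bf C.}] Conditioning on an event of probability $p$ increases $\cE$ by at most $2\ln(1/p)$.
\item[{\bf D.}] If $0\leq y\leq x$ almost surely, then $\cE(y)\leq\cE(x)$.
\end{itemize}
Throughout, $\gamma_i=|g_i|$. Applying D to the restrictions of $x$ to $\{i:g_i>0\}$ and to $\{i:g_i<0\}$, we get for every prior
\begin{equation}\label{eq:gamma}
\cE(x)\leq s\ \Rightarrow\ \bE\gamma^Tx\leq2\,\Opt(s).
\end{equation}

\section{Recovering linear forms on monotone sets}\label{sec:main}
\subsection{The problem}
Estimates and tests may be randomized. As in \cite{JN09,JN18}, the {\sl $\epsilon$-risk} of an estimate $\widehat g$ is the infimum of those $\rho$ for which
$$
\Prob\{|\widehat g(x+\xi)-g^Tx|>\rho\}\leq\epsilon\quad\forall x\in X.
$$
We denote by $\Risk^*_\epsilon$ the infimum of $\epsilon$-risks of all estimates. We denote by $\Det^*_\epsilon$ the infimum of those $\rho>0$ for which some test decides between $x=0$ and $\{x\in X:|g^Tx|>2\rho\}$ with both error probabilities at most $\epsilon$.

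\subsection{Main result}
\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, in model {\rm(\ref{eq:obs})}, for every $n$, every nonempty monotone $X\subset\bR^n_+$, every $g\in\bR^n$ and every $\epsilon\in(0,1/4]$,
$$
\tfrac16\,\Opt(\ln(1/\epsilon))\ \leq\ \Det^*_\epsilon\ \leq\ \Risk^*_\epsilon\ \leq\ C\,\Opt(\ln(1/\epsilon)).
$$
\end{theorem}
The substance of the theorem is the last inequality. The proof, completed in Section \ref{pr:main}, gives $C=2^{28}$; we made no attempt to reduce this value.

\begin{corollary}\label{cor:main}
In the situation of Theorem \ref{thm:main}:

{\rm(i)} The minimax root mean square risk of recovering $g^Tx$ is within absolute constant factors of $\Opt(1)$.

{\rm(ii)} If $X=X_1+...+X_I$ with monotone $X_j\subset\bR^n_+$, then the minimax $\epsilon$-risk on $X$ is at most $12C$ times the sum of the minimax $\epsilon$-risks on the sets $X_j$.
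\end{corollary}
The proof is in Section \ref{pr:cor}.

\subsection{The estimate}\label{sec:est}
We assume that all $g_i$ are nonzero: the other coordinates can be discarded, since by monotonicity the projection of $X$ is a part of $X$. We also assume $\Opt(s)>0$, since otherwise $g^Tx$ vanishes on $X$.

\subsubsection{Outline}
We split the observation into two independent ones. The first is used to choose weights $w_i\in[0,1]$, and the second to estimate $\sum_ig_iw_ix_i$ without bias. The weights should leave out little of the signal and let in little noise.

For a known prior, good weights are functions of the posterior mean of $x$. They fail only if this mean is spread thinly over many coordinates. We have to show that this forces $\Opt$ to be large. The prior itself does not prove this, because its easily visible entries make its energy huge. We therefore reveal the observation in continuous time, stop each coordinate when its posterior mean becomes large, and build a new prior from the {\sl expected} stopping times.

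Following a posterior along a Brownian observation is the device known as stochastic localization \cite{Eld,EAM}. To obtain high confidence, we let an adversary add to the observation a drift of bounded energy; this uses the representation of entropy by drifts due to F\"ollmer, see \cite{Leh}.

\subsubsection{Scenarios and selectors}
We fix the parameters
\begin{equation}\label{eq:par}
D=8\ln(2/\epsilon),\qquad W=2^{21}\Opt(D),\qquad\theta=D/W,\qquad b_i=\theta\gamma_i,
\end{equation}
and the concave function
$$
\Psi(m)=\sum_i\psi_i(m_i),\qquad\psi_i(m_i)={\gamma_ib_im_i\over m_i+b_i},\qquad m\in\bR^n_+.
$$
Let $Y_t$, $t\geq0$, be the coordinate process on the space of continuous paths in $\bR^n$ starting at $0$, and let $\cF_t$ be its filtration. A {\sl regime} is a pair $(x,u)$, where $x\in X$ and $u$ is a progressively measurable process with $\int_0^\infty\|u_t\|_2^2dt\leq D$ on every path. We denote by $P_{x,u}$ the law, given by Girsanov's theorem, under which $Y_t-tx-\int_0^tu_rdr$ is a standard Brownian motion. On every $\cF_t$ it is equivalent to the Wiener measure and has a square integrable density.

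A {\sl scenario} is a finite list of regimes $(x^\alpha,u^\alpha)$ with probabilities $p_\alpha$. One draws $\alpha$, sets $x=x^\alpha$, $u=u^\alpha$, and draws $Y$ from $P_\alpha=P_{x^\alpha,u^\alpha}$. We write
$$
M(t)=\bE\{x|\cF_t\},\qquad\bar u(t)=\bE\{u_t|\cF_t\},\qquad V_*=\sup_{\rm scenarios}\bE\Psi(M(1)).
$$
Since $\Psi$ is bounded, $V_*$ is finite. The key fact is as follows.

\begin{proposition}\label{prop:key}
With parameters {\rm(\ref{eq:par})}, $V_*\leq2W$.
\end{proposition}
The proof occupies Sections \ref{pr:dec} and \ref{pr:key}.

A {\sl selector} is an $\cF_1$-measurable function $w(Y)$ with values in $[0,1]^n$. Its loss is
$$
\ell(w,x)=\sum_i\gamma_i(1-w_i)x_i+\theta\sum_i\gamma_i^2w_i^2.
$$
\begin{proposition}\label{prop:sel}
There is a selector $w$ such that for every $x\in X$, under $P_{x,0}$,
$$
\bE\,\ell(w(Y),x)\leq4W\qquad\hbox{and}\qquad\Prob\{\ell(w(Y),x)>16W\}\leq\epsilon/2.
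$$
\end{proposition}
The proof is in Section \ref{pr:sel}.

\subsubsection{Construction}
Given $\omega$, we proceed as follows.
\begin{enumerate}
\item Draw $\eta\sim{\cal N}(0,I_n)$ and set $\omega'=(\omega+\eta)/\sqrt2$, $\omega''=(\omega-\eta)/\sqrt2$. These are independent ${\cal N}(\bar x,I_n)$ vectors, with $\bar x=x/\sqrt2\in X$.
\item Add to $t\omega'$, $0\leq t\leq1$, an independent standard Brownian bridge. The resulting path $Y$ has law $P_{\bar x,0}$ on $\cF_1$.
\item With $w$ from Proposition \ref{prop:sel}, output $\widehat g=\sqrt2\sum_ig_iw_i(Y)\omega''_i$.
\end{enumerate}

\section{Computing the risk}\label{sec:comp}
\subsection{Unions of convex sets}
When $X$ is a finite union of convex sets, one atom per set suffices in (\ref{eq:opt}).
\begin{proposition}\label{prop:union}
Let $X=\bigcup_{j=1}^IX_j$ with nonempty convex $X_j$. On the convex set
$$
{\cal Z}=\Big\{(p_j,y_j)_{j\leq I}:\ p_j\geq0,\ \sum_jp_j=1,\ y_j\in p_jX_j\Big\}
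$$
the function $Q(p,y)=\sum_{j,k:\,p_jp_k>0}p_jp_k\exp\{y_j^Ty_k/(p_jp_k)\}$ is convex, and
$$
\Opt(s)=\max_{\pm}\ \sup\Big\{\pm g^T\sum_jy_j:\ (p,y)\in{\cal Z},\ Q(p,y)\leq{\rm e}^s\Big\}.
$$
\end{proposition}
{\bf Proof.} Label each atom of a prior by the index $J$ of a set containing it, and put $p_j=\Prob\{J=j\}$, $y_j=\bE\{x1_{J=j}\}$. By property B, $Q(p,y)$ is the minimum of $\exp\{\cE(x)\}$ over labeled priors with given $(p,y)$; it is attained by placing mass $p_j$ at $y_j/p_j\in X_j$. This gives the formula for $\Opt(s)$. Moreover, $\exp\{\cE(x)\}$ is convex and $(p,y)$ is linear in the law of $(x,J)$, so the minimum is convex in $(p,y)$. \qed

\medskip
Thus, when such a union is a monotone subset of $\bR^n_+$, two convex programs with $I(n+1)$ variables give the minimax $\epsilon$-risk within a factor independent of $I$.

\subsection{Illustration: symmetric families of supports}
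Let $\cS$ be a family of $k$-element subsets of $\{1,...,n\}$. Let $X$ consist of all nonnegative vectors whose support is contained in a member of $\cS$, and let $g=[1;...;1]$. Call $\cS$ {\sl flag-transitive} if some group of permutations preserves $\cS$ and acts transitively on the pairs $(S,i)$ with $i\in S\in\cS$. Examples are all $k$-element sets, submatrices of a given size, edge sets of cliques of a given size or of Hamiltonian cycles in a complete graph, and affine subspaces of a given dimension in a vector space over a finite field.

\begin{proposition}\label{prop:flag}
Let $\cS$ be flag-transitive, let $S,S'$ be independent and uniform on $\cS$, and let $\epsilon\in(0,1/4]$. Define $\mu_\epsilon>0$ by
$
\bE\exp\{\mu_\epsilon^2|S\cap S'|\}=1/\epsilon.
$
Then
$$
k\mu_\epsilon/6\leq\Risk^*_\epsilon\leq Ck\mu_\epsilon.
$$
\end{proposition}
{\bf Proof.} Label each atom of a prior by a set $S\in\cS$ containing its support. Apply to $(x,S)$ a uniformly random element of the group, and then replace $x$ by $\bE\{x|S\}$. Both operations preserve $\bE g^Tx$. By convexity of $\exp\{\cE\}$ and property B, neither increases the energy. By transitivity, the result is $\mu1_S$ with uniform $S$ and nonrandom $\mu$. Hence $\Opt(\ln(1/\epsilon))=k\mu_\epsilon$, and Theorem \ref{thm:main} applies. \qed

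\medskip
For the family of all $k$-element sets, $\bE(1+y)^{|S\cap S'|}$ lies between $1+yk^2/n$ and $\exp\{yk^2/n\}$. With $\epsilon=1/4$ we obtain the rate $k\sqrt{\ln(1+n/k^2)}$, in agreement with \cite{CCT}.

As a second example, let $\cS$ be the family of perfect matchings of the complete bipartite graph with $k+k$ vertices, so that $n=k^2$. Put $s=\ln(1/\epsilon)$ and $y=\exp\{\mu_\epsilon^2\}-1$. The equation for $\mu_\epsilon$ reads $\sum_{j=0}^ky^j/j!={\rm e}^s$. The sum is at most $\min[{\rm e}^y,(1+y)^k]$ and at least $(y/j)^j$ for $j=\min[\lceil s\rceil,k]$. Therefore, up to absolute constants,
$$
\Risk^*_\epsilon\asymp k\sqrt{\ln(1+\ln(1/\epsilon))}+\sqrt{k\ln(1/\epsilon)}.
$$
The second term is the two-point bound. The first, which dominates unless $\epsilon$ is exponentially small in $k$, grows only with the iterated logarithm of $1/\epsilon$. For comparison, the sum of all observations has $\epsilon$-risk of order $k\sqrt{\ln(1/\epsilon)}$.

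\appendix
\section{Proofs}
We use two standard facts of stochastic calculus, see \cite{LS}. All arguments take place on a finite time interval, where the measures $P_\alpha$ are equivalent, and the filtration is completed by their common null sets. Given a scenario, put $v^\alpha=x^\alpha+u^\alpha$ and $\bar v=M+\bar u$.
\begin{itemize}
\item Every $P_\alpha$-martingale of the filtration $\cF_t$ is a constant plus a stochastic integral with respect to $dY_t-v^\alpha dt$.
\item The innovation process $d\widehat B_t=dY_t-\bar v\,dt$ is an $\cF_t$-Brownian motion under $\sum_\alpha p_\alpha P_\alpha$, and the posterior probabilities satisfy
\begin{equation}\label{eq:filter}
dp_\alpha(t)=p_\alpha(t)(v^\alpha-\bar v)^Td\widehat B_t.
\end{equation}
In particular, $M$ is a bounded continuous martingale with absolutely continuous quadratic variation.
\end{itemize}

\subsection{From stopping rules to priors}\label{pr:dec}
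\begin{lemma}\label{lem:dec}
Consider a scenario, reals $T_i\in(0,1]$, and $\cF_t$-stopping times $\tau_i\leq T_i$, $i\leq n$. Assume that for a constant $H$,
$$
\sum_i\int_0^{\tau_i}\big[M_i(t)^2+\bar u_i(t)^2\big]dt\leq H\quad\hbox{almost surely.}
$$
For $\kappa\in(0,1/48]$ set
$$
a_i^\alpha=\bE_\alpha\{\tau_i\}/T_i,\qquad z_i^\alpha=\sqrt{\kappa T_i}\;x_i^\alpha\,(a_i^\alpha)^2.
$$
Then the random vector $z$ taking value $z^\alpha$ with probability $p_\alpha$ is a prior, and $\cE(z)\leq16\kappa(H+D)$.
\end{lemma}
{\bf Proof.} Since $0\leq z^\alpha\leq x^\alpha$, we have $z^\alpha\in X$. We embed $z$ in a process which vanishes at time 1 and show that its energy cannot decrease too fast.

\paragraph{1$^0$.} Put $\beta_i=\sqrt{\kappa T_i}$ and
$$
a_i^\alpha(t)=\bE_\alpha\{\tau_i-\tau_i\wedge t\,|\,\cF_t\}/T_i\in[0,1],\qquad z_i^\alpha(t)=\beta_ix_i^\alpha a_i^\alpha(t)^2.
$$
Then $z^\alpha(0)=z^\alpha$ and $z^\alpha(1)=0$. By martingale representation, for some $\bR^n$-valued processes $h_i^\alpha$,
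$$
da_i^\alpha=-T_i^{-1}1_{t<\tau_i}dt+(h_i^\alpha)^T(dY_t-v^\alpha dt).
$$
We drop $\alpha$ from the notation where possible. It\^o's formula gives
$$
dz=(r-f)dt+G(dY_t-v\,dt),
$$
where
$$
r_i=\beta_ix_i\|h_i\|_2^2\geq0,\qquad f_i=2\beta_ix_ia_iT_i^{-1}1_{t<\tau_i},
$$
and the $i$-th row of the matrix $G$ is $G_{i\cdot}=2\beta_ix_ia_ih_i^T$. Note that
\begin{equation}\label{eq:row}
\|G_{i\cdot}\|_2^2=4z_ir_i.
\end{equation}
This identity is the reason for squaring $a_i$ in the definition of $z$.

\paragraph{2$^0$.} Set
$$
\pi_\alpha(t)=p_\alpha(t)\exp\Big\{8\kappa\int_0^t\|u^\alpha\|_2^2\Big\},\qquad L_t=\sum_\alpha\pi_\alpha(t)e(z^\alpha(t)),\qquad Q_t=\|L_t\|^2.
$$
For a quantity $F$ depending on two indices $\alpha,\alpha'$, with primes marking the dependence on $\alpha'$, we write
$$
\br{F}=\sum_{\alpha,\alpha'}\pi_\alpha\pi_{\alpha'}\exp\{z^Tz'\}F.
$$
The weights in this sum are nonnegative and symmetric in $\alpha,\alpha'$. By (\ref{eq:kernel}), $Q_t=\br{1}$. Thus $Q_t$ is a smooth function of finitely many real It\^o processes, and the Hilbert space only serves to organize its differential.

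Let $\dot e[\cdot]$ and $\ddot e[\cdot,\cdot]$ be the first two derivatives of $e$ at $z$, and let $G_{\cdot j}$ be the $j$-th column of $G$. We have $dY_t-v\,dt=d\widehat B_t-(v-\bar v)dt$. In the differential of $\pi_\alpha e(z^\alpha)$, the resulting term $-\pi_\alpha\dot e[G(v-\bar v)]dt$ cancels the cross-variation term coming from (\ref{eq:filter}). Therefore
$$
dL_t=\sum_\alpha\pi_\alpha\Big(\dot e[r-f]+\tfrac12\sum_j\ddot e[G_{\cdot j},G_{\cdot j}]+8\kappa\|u\|_2^2\,e(z)\Big)dt+\sum_j(A_j+N_j)\,d\widehat B_{t,j},
$$
where
$$
A_j=\sum_\alpha\pi_\alpha(v_j-\bar v_j)e(z),\qquad N_j=\sum_\alpha\pi_\alpha\dot e[G_{\cdot j}].
$$
Inner products of derivatives of $e$ are found by differentiating (\ref{eq:kernel}). It follows that the drift of $Q_t$ is
\begin{equation}\label{eq:drift}
\sum_j\|A_j+N_j\|^2+R+16\kappa\br{\|u\|_2^2}-2\br{f^Tz'},\qquad R:=2\br{r^Tz'}+\br{\|G^Tz'\|_2^2}.
\end{equation}

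\paragraph{3$^0$.} The vectors $N_j$ account for the dependence of the stopping times on the noise, and they could cancel the $A_j$. We show that $R$ makes up for this. Differentiating (\ref{eq:kernel}) once in each argument, we get
$$
\sum_j\|N_j\|^2=\br{\,\textstyle\sum_iG_{i\cdot}(G'_{i\cdot})^T}+\br{(G^Tz')^T(G'^Tz)}.
$$
By (\ref{eq:row}) and nonnegativity of $z_i,r_i$,
$$
G_{i\cdot}(G'_{i\cdot})^T\leq4\sqrt{z_ir_iz_i'r_i'}\leq2(r_iz_i'+r_i'z_i).
$$
Also $(G^Tz')^T(G'^Tz)\leq\frac12\|G^Tz'\|_2^2+\frac12\|G'^Tz\|_2^2$. By symmetry of the weights,
$$
\sum_j\|N_j\|^2\leq4\br{r^Tz'}+\br{\|G^Tz'\|_2^2}\leq2R.
$$
Since $\|A+N\|^2+\frac12\|N\|^2\geq\frac13\|A\|^2$ for all vectors $A,N$, we obtain
\begin{equation}\label{eq:gain}
\sum_j\|A_j+N_j\|^2+R\geq\tfrac13\sum_j\|A_j\|^2.
\end{equation}

\paragraph{4$^0$.} We now bound the negative term in (\ref{eq:drift}). Since $a_j,a_j'\in[0,1]$ and $x_j,x_j'\geq0$, we have $f_jz_j'\leq2\kappa x_jx_j'1_{t<\tau_j}$. Further, $\br{x_jx_j'}$ is the squared norm of
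$$
\sum_\alpha\pi_\alpha x_je(z)=A_j+M_jL_t+\bar u_jL_t-\sum_\alpha\pi_\alpha u_je(z).
$$
The last sum has squared norm $\br{u_ju_j'}\leq\br{u_j^2}$. Hence
$$
2\br{f^Tz'}\leq16\kappa\Big(\sum_j\|A_j\|^2+\br{\|u\|_2^2}+c_tQ_t\Big),\qquad c_t:=\sum_j(M_j^2+\bar u_j^2)1_{t<\tau_j}.
$$
As $16\kappa\leq1/3$, this bound, (\ref{eq:drift}) and (\ref{eq:gain}) show that the drift of $Q_t$ is at least $-16\kappa c_tQ_t$. Thus $Q_t\exp\{16\kappa\int_0^tc\}$ is a local submartingale. It is bounded, so it is a submartingale. Finally, $Q_0=\exp\{\cE(z)\}$, $\int_0^1c\leq H$, and $Q_1=(\sum_\alpha\pi_\alpha(1))^2\leq\exp\{16\kappa D\}$. The lemma follows. \qed

\subsection{Proof of Proposition \ref{prop:key}}\label{pr:key}
We may assume $V_*>0$. Put $\delta=2^{-12}$.

\paragraph{1$^0$.} The class of scenarios is closed under two operations.
\begin{itemize}
\item {\sl Conditioning.} Given $\cF_s$, the index $\alpha$ and the path $(Y_{s+t}-Y_s)_{t\geq0}$ are generated by a scenario with the same signals, probabilities $p_\alpha(s)$, and the remaining parts of the drifts $u^\alpha$. We call it the scenario {\sl restarted at $s$}.
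\item {\sl Scaling.} For $0<t\leq1$, the path $(Y_{tr}/\sqrt t)_{r\geq0}$ is generated by a scenario with signals $\sqrt t\,x^\alpha\in X$ and drifts $\sqrt t\,u^\alpha_{tr}$, whose integrated squared norms are unchanged. Its posterior mean at time 1 is $\sqrt t\,M(t)$.
\end{itemize}
By concavity, $\Psi(\sqrt t\,m)\geq\sqrt t\,\Psi(m)$. Combining the two operations, we get for every scenario
\begin{equation}\label{eq:scale}
\bE\{\Psi(M(s+t))\,|\,\cF_s\}\leq V_*/\sqrt t,\qquad s\geq0,\ 0<t\leq1.
\end{equation}

\paragraph{2$^0$.} With a scenario having mean $m=\bE x$ we associate
$$
U_i=m_i+b_i,\quad\lambda_i=b_i/U_i,\quad T_i=\delta\lambda_i^2,\quad\sigma_i=\inf\{t:M_i(t)+b_i\geq2U_i\},
$$
$$
\Lambda=\sum_i\gamma_ib_i\,\Prob\{\sigma_i\leq T_i\}.
$$
We claim that there is a scenario with
\begin{equation}\label{eq:stable}
\Psi(m)-8\Lambda\geq V_*/2.
\end{equation}
Take a scenario with $\bE\Psi(M(1))\geq\frac34V_*$. By concavity, $\bE\Psi(M(s))\geq\frac34V_*$ for all $s\leq1$. Let $\Lambda_s$ be the value of $\Lambda$ for this scenario restarted at $s$. Put $U_i(t)=M_i(t)+b_i$, and let $q_i(t)$ be the derivative of the quadratic variation of $M_i$. Chebyshev's inequality for the stopped martingale gives
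$$
\bE\Lambda_s\leq\sum_i\gamma_ib_i\,\bE\int_s^{s+\delta b_i^2/U_i(s)^2}{q_i(t)\over U_i(s)^2}\,1_{U_i(t)\leq2U_i(s)}\,dt.
$$
Integrate over $s\in[1/4,1]$ and exchange the order of integration. For fixed $t$, every contributing $s$ has $U_i(s)\geq U_i(t)/2$. Such $s$ lie in an interval of length $4\delta b_i^2/U_i(t)^2$, and satisfy $U_i(s)^{-2}\leq4U_i(t)^{-2}$. Using also $b_i\leq U_i(t)$, we get
$$
\int_{1/4}^1\bE\Lambda_s\,ds\leq16\delta\sum_i\bE\int_{1/4}^2{\gamma_ib_i^2q_i(t)\over U_i(t)^3}\,dt
=16\delta\,\bE\{\Psi(M(1/4))-\Psi(M(2))\}\leq32\delta V_*.
$$
The equality is It\^o's formula, since $\frac12\psi_i''(M_i(t))=-\gamma_ib_i^2/U_i(t)^3$, and the last inequality is (\ref{eq:scale}). Thus the average of $\bE\{\Psi(M(s))-8\Lambda_s\}$ over $s\in[1/4,1]$ is at least $(\frac34-\frac1{12})V_*>V_*/2$. Some restarted scenario therefore satisfies (\ref{eq:stable}).

From now on we work with a scenario satisfying (\ref{eq:stable}), and write
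$$
\Psi_0=\Psi(m)=\sum_i\gamma_i\lambda_im_i,\qquad\hbox{so that}\quad V_*\leq2\Psi_0,\quad\Lambda\leq\Psi_0/8.
$$

\paragraph{3$^0$.} Consider the nondecreasing process
$$
S(t)=\sum_i{\gamma_i\lambda_i\over T_i}\int_0^{t\wedge\sigma_i\wedge T_i}M_i(r)\,dr.
$$
For every bounded stopping time $\tau$,
\begin{equation}\label{eq:tower}
\bE\int_0^\tau M_i(r)\,dr=\bE\{x_i\tau\}.
\end{equation}
By optional stopping, $\lambda_i\bE\{x_i1_{\sigma_i\leq T_i}\}\leq2b_i\Prob\{\sigma_i\leq T_i\}$. Consequently,
\begin{equation}\label{eq:first}
\Psi_0\geq\bE S(1)\geq\sum_i\gamma_i\lambda_i\bE\{x_i1_{\sigma_i>T_i}\}\geq\Psi_0-2\Lambda\geq\tfrac34\Psi_0.
\end{equation}
To bound the second moment, we distinguish two kinds of coordinates.
\begin{itemize}
\item If $m_i\geq b_i$, coordinate $i$ contributes to $S(1)$ at most $2\gamma_i\lambda_iU_i=2\gamma_ib_i\leq4\psi_i(m_i)$.
\item If $m_i<b_i$, then $\lambda_i>1/2$, and $M_i(t)+b_i\leq4b_i$ up to time $\sigma_i$. The coordinate thus contributes to $dS/dt$ at most $\gamma_iM_i(t)/(\delta\lambda_i)\leq8\psi_i(M_i(t))/\delta$, and nothing after time $\delta$.
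\end{itemize}
With (\ref{eq:scale}), this gives for $0\leq t\leq1$
$$
\bE\{S(1)-S(t)\,|\,\cF_t\}\leq4\Psi_0+16V_*/\sqrt\delta\leq2^{12}\Psi_0,
$$
whence
\begin{equation}\label{eq:second}
\bE S(1)^2=2\,\bE\int_0^1[S(1)-S(t)]\,dS(t)\leq2^{13}\Psi_0^2.
\end{equation}

\paragraph{4$^0$.} Let $K=2^{18}$, and let $\zeta$ be the first time at which $S(t)/\Psi_0+D^{-1}\int_0^t\|\bar u\|_2^2$ reaches $K$. At $t=1$ each of the two terms has mean at most 1, so $\Prob\{\zeta\leq1\}\leq2/K$. By (\ref{eq:first}), (\ref{eq:second}) and the Cauchy inequality,
$$
\bE S(\zeta\wedge1)\geq\tfrac34\Psi_0-(2^{14}/K)^{1/2}\Psi_0=\tfrac12\Psi_0.
$$
We apply Lemma \ref{lem:dec} with $\tau_i=\sigma_i\wedge T_i\wedge\zeta$. By (\ref{eq:tower}), $\sum_i\gamma_i\lambda_i\bE\{x_ia_i\}=\bE S(\zeta\wedge1)\geq\Psi_0/2$, while $\sum_i\gamma_i\lambda_i\bE x_i=\Psi_0$. By the Cauchy inequality,
\begin{equation}\label{eq:mass}
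\bE\gamma^Tz=\sqrt{\kappa\delta}\sum_i\gamma_i\lambda_i\bE\{x_ia_i^2\}\geq\sqrt{\kappa\delta}\,\Psi_0/4.
\end{equation}
Before time $\tau_i$ we have $M_i^2\leq2U_iM_i=2\delta\theta(\gamma_i\lambda_i/T_i)M_i$. Hence the premise of the lemma holds with $H=K(2\delta\theta\Psi_0+D)$. Put $\nu=\max[1,\Psi_0/W]$. Since $\theta=D/W$, we have $H+D\leq2K\nu D$. With $\kappa=2^{-24}/\nu$, the lemma gives $\cE(z)\leq D$. Then (\ref{eq:mass}) and (\ref{eq:gamma}) yield
$$
2^{-20}\Psi_0/\sqrt\nu\leq\bE\gamma^Tz\leq2\,\Opt(D)=2^{-20}W.
$$
Thus $\Psi_0/W\leq\sqrt{\max[1,\Psi_0/W]}$, which forces $\Psi_0\leq W$. Hence $V_*\leq2\Psi_0\leq2W$. \qed

\subsection{Proof of Proposition \ref{prop:sel}}\label{pr:sel}
\paragraph{1$^0$.} For a given scenario, the selector $w_i=M_i(1)/(M_i(1)+b_i)$ satisfies
$$
\bE\{\ell(w,x)\,|\,\cF_1\}=\sum_i(1+w_i)\psi_i(M_i(1))\leq2\Psi(M(1)).
$$
By Proposition \ref{prop:key}, its expected loss is at most $4W$.

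Selectors form a convex weakly compact subset of the $L_2$ space of the Wiener measure. For each regime, $w\mapsto\bE_{x,u}\ell(w,x)$ is convex and norm continuous on this set, and hence weakly lower semicontinuous. By Sion's minimax theorem, for every finite list of regimes some selector has expected loss at most $4W$ in each of them. By compactness, there is a single selector $w$ with
\begin{equation}\label{eq:all}
\bE_{x,u}\ell(w,x)\leq4W\quad\hbox{for every regime }(x,u).
\end{equation}
Taking $u=0$ gives the first claim.

\paragraph{2$^0$.} Fix $x\in X$, and let ${\cal A}=\{\ell(w(Y),x)>16W\}$. By (\ref{eq:all}), $P_{x,u}({\cal A})\leq1/4$ for every regime $(x,u)$. Assume that $p=P_{x,0}({\cal A})>0$. The $P_{x,0}$-martingale
$$
Z_t={p+P_{x,0}({\cal A}|\cF_t)\over2p}
$$
starts at 1 and takes values in $[1/2,1/p]$. Write $dZ_t=Z_t\,\widetilde u_t^T(dY_t-x\,dt)$, and let $\widetilde P=Z_1P_{x,0}$. Then $\widetilde P({\cal A})\geq1/2$, and by Girsanov's theorem
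$$
\tfrac12\widetilde\bE\int_0^1\|\widetilde u_t\|_2^2dt=\widetilde\bE\ln Z_1\leq\ln(1/p).
$$
Let $u$ equal $\widetilde u$ until time 1 or until $\int_0^t\|\widetilde u\|_2^2$ reaches $D$, whichever comes first, and let it vanish afterwards. Then $(x,u)$ is a regime. The densities of $P_{x,u}$ and $\widetilde P$ coincide on the event $\{\int_0^1\|\widetilde u\|_2^2<D\}$. By Markov's inequality,
$$
\tfrac14\geq P_{x,u}({\cal A})\geq\tfrac12-2\ln(1/p)/D.
$$
Therefore $p\leq{\rm e}^{-D/8}=\epsilon/2$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{pr:main}
Put $s=\ln(1/\epsilon)\geq\ln4$.

\paragraph{1$^0$.} For the estimate of Section \ref{sec:est}, with $\xi''=\omega''-\bar x$,
\begin{equation}\label{eq:err}
|\widehat g-g^Tx|\leq\sqrt2\Big(\sum_i\gamma_i(1-w_i)\bar x_i+\Big|\sum_ig_iw_i\xi''_i\Big|\Big).
\end{equation}
With probability at least $1-\epsilon/2$ we have $\ell(w,\bar x)\leq16W$. On this event the first sum is at most $16W$. Given $Y$, the second sum is centered Gaussian with variance at most $16W/\theta=16W^2/D$, so it exceeds $2W$ in magnitude with probability at most ${\rm e}^{-D/8}=\epsilon/2$. Since $D\leq12s$, property A gives
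$$
\Risk^*_\epsilon\leq18\sqrt2\,W\leq18\sqrt{24}\cdot2^{21}\Opt(s)\leq2^{28}\Opt(s).
$$

\paragraph{2$^0$.} If an estimate has $\epsilon$-risk less than $\rho$, the test rejecting $x=0$ when $|\widehat g|>\rho$ shows that $\Det^*_\epsilon\leq\rho$. Hence $\Det^*_\epsilon\leq\Risk^*_\epsilon$.

\paragraph{3$^0$.} Let $\rho>\Det^*_\epsilon$, and let $\phi(\omega)\in[0,1]$ be the rejection probability of a corresponding test. For a prior $y$ with $|g^Ty|>2\rho$ almost surely,
$$
(1-\epsilon)^2\leq\langle\phi,\bE e(y)\rangle^2\leq\epsilon\exp\{\cE(y)\}.
$$
Since $(1-\epsilon)^2\geq\sqrt\epsilon$, it follows that $\cE(y)\geq s/2$.

Now let $x$ be a prior with $\cE(x)\leq s$, let $t\geq2$, and let $p(t)=\Prob\{|g^Tx|>2\rho t\}$. If $p(t)>0$, condition $x$ on this event and divide it by $t$. Properties A and C give $[s+2\ln(1/p(t))]/t^2\geq s/2$. As $s\geq1$, we get $p(t)\leq\exp\{-(t^2-2)/4\}$. Thus
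$$
\bE|g^Tx|\leq2\rho\Big(2+\int_2^\infty p(t)\,dt\Big)\leq6\rho,
$$
and $\Opt(s)\leq6\,\Det^*_\epsilon$. \qed

\subsection{Proof of Corollary \ref{cor:main}}\label{pr:cor}
(i) An estimate with root mean square risk $\rho$ has $\frac14$-risk at most $2\rho$, so the lower bound follows from Theorem \ref{thm:main}.

For the upper bound take $\epsilon=1/4$. By (\ref{eq:err}), the first claim of Proposition \ref{prop:sel} and property A, the mean absolute error of $\widehat g$ is at most $c=O(1)\Opt(1)$ everywhere on $X$. An orthogonal transformation of $\omega$ and four auxiliary standard Gaussian vectors produces five independent ${\cal N}(x/\sqrt5,I_n)$ vectors. Apply $\widehat g$ to each of them, take the median, and multiply it by $\sqrt5$. The error exceeds $\sqrt5\,t$ with probability at most $10(c/t)^3$. The root mean square error is therefore $O(1)c$.

(ii) The set $X$ is monotone. Write each atom of a prior $x$ on $X$ as $x^1+...+x^I$ with $x^j\in X_j$. By property D, $\cE(x^j)\leq\cE(x)$. By (\ref{eq:gamma}), the value $\Opt(s)$ for $X$ is at most twice the sum of its values for the sets $X_j$. It remains to apply the upper bound of Theorem \ref{thm:main} to $X$ and the lower bound to each $X_j$. \qed

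\end{document}
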